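\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Optimal Learning Curves for Diffusion Models on Non-linear Manifolds and the Price of Rotational Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
George and Macris found that a random features score benefits from low intrinsic dimension on a linear manifold, but loses this benefit when the manifold is bent. We identify the cause. For $n$ noiseless samples from the hidden manifold model, with intrinsic dimension $D$, ambient dimension $d$ and $1\ll D\ll d$, we compute the smallest possible denoising error in two classes of learners. The first is the class of rotation-equivariant learners, which includes fully connected networks of any size trained by stochastic gradient descent. Its optimal learning curve depends only on the second moments of the data, and this holds on every Lipschitz manifold. For a non-polynomial folding function and $d$ polynomial in $D$, the curve reaches zero only at $n=d$. The second is the class of all learners. Its optimal curve is that of a supervised perceptron in dimension $D$, and for regular foldings it reaches zero at $n=D$. A polynomial-time learner attains this curve for strictly monotone foldings, and has vanishing error with $O(D)$ samples for every folding with a linear component. The separation between $D$ and $d$ persists at every fixed ratio $D/d<1$.
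\end{abstract}

\section{Introduction}
\subsection{Generative modelling on manifolds}
A diffusion model learns to denoise. From $n$ samples of an unknown law $P_0$ on $\R^d$ it estimates the score at each noise level, usually by denoising score matching (DSM). It then generates by running a diffusion backward in time. Its success in very high dimension is commonly attributed to the data lying near a manifold of dimension $D\ll d$. Non-parametric theory supports this view with rates of the form $n^{-c/D}$. These rates say little once $D$ is in the tens, so one would like to know when a number of samples proportional to $D$ is enough.

\subsection{Context of This Work}
\citet{GM} studied this question for the hidden manifold model $x=\sigma(M\xi/\sqrt D)$, with a random feature neural network (RFNN) as the score. For linear $\sigma$, their curves show a sample complexity linear in $D$. For other $\sigma$, the non-linear part of the data acts like isotropic noise in $\R^d$, and the advantage fades. They proposed fully trained networks as the next case to study.

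Two explanations suggest themselves. The bent manifold might be harder for every learner, or the frozen first layer might be to blame. We show that neither is right. \emph{The obstruction is the rotational symmetry of the learner, and its cost can be computed exactly.}

\subsection{Our Contributions}
\begin{enumerate}
\item For any data law, no rotation-equivariant learner improves by more than $(n+6)/d$ on projection onto the span of the samples with scalar shrinkage (Theorem~\ref{thm:any}).
\item For every Lipschitz manifold with $1\ll D\ll d$, we find the optimal equivariant learning curve at all sample sizes, and a lower bound on the Wasserstein error of the generated law (Theorem~\ref{thm:eq}). For hidden manifolds the curve is an explicit staircase ending at $n=d$ (Corollary~\ref{cor:stairs}).
\item In the same regime, we find the optimal curve over all learners for hidden manifolds. It equals the curve of a learner who is given the latent variables, and it ends at $n=D$ (Theorem~\ref{thm:opt}). Theorem~\ref{thm:alg} gives a polynomial-time counterpart.
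\item When $n,D,d$ are proportional, the integrated score error can be kept bounded as the noise vanishes once $n>D$. For non-linear $\sigma$ and $n<d$, it diverges for every equivariant learner (Theorem~\ref{thm:prop}).
\end{enumerate}

\subsection{Related Works}
Precise learning curves for RFNN scores appear in \citet{GVM,GM,GM2} and \citet{Urfin}. Rates governed by the intrinsic dimension are proved by \citet{Chen}, \citet{Azangulov} and \citet{Zhang}, and \citet{Huang} study how training discovers a manifold. These works analyze particular estimators or bound rates. We optimize over whole classes of learners and obtain exact limits as $D\to\infty$. \citet{WDS} learn one-layer ReLU generators with polynomially many samples in $d$. Trainable activations for denoising on non-linear manifolds are studied in \citet{AE}.

Lower bounds from equivariance are classical in supervised learning \citep{Ng,WV,LZA}. Theorem~\ref{thm:any} combines that idea with the analysis of spherically symmetric estimators by \citet{Stein}. Equation~\eqref{eq:r} was obtained for sub-Gaussian sketches by \citet{DLLM}. We prove it for Lipschitz manifolds, using a resolvent argument as in \citet{LLC}. Staircases like that of Corollary~\ref{cor:stairs} are known for kernel regression \citep{GMMM,Xiao}. Here they bound networks that learn features.

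Learning a hidden manifold is a matrix factorization problem of extensive rank \citep{MKMZ}. Our regime has a diverging aspect ratio, a limit studied at finite rank by \citet{MW}. We use the perceptron formula of \citet{Barbier}. \citet{GM} apply that formula to a column of the data matrix to describe the exact score, whereas we apply it to the rows to describe learning. Bounding prediction risk by metric entropy, as in Lemma~\ref{lem:cheap}, follows \citet{HO}.

\section{Preliminaries}
\paragraph{Diffusion Models}
At time $t>0$ the forward process sends $x\sim P_0$ to $x_t=a_tx+\sqrt{h_t}z$, where $a_t=e^{-t}$, $h_t=1-a_t^2$ and $z\sim\cN(0,I_d)$. Let $P_t$ be the law of $x_t$. We use the rescaled observation
\[
y=x_t/\sqrt{h_t}=\sqrt\gamma\,x+z,\qquad \gamma=a_t^2/h_t .
\]
A score estimate $\hat s$ is equivalent to a denoiser $\hat x$ through $\sqrt{h_t}\,\hat s(x_t)=\sqrt\gamma\,\hat x(y)-y$.

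\paragraph{Score Model: Equivariant Learners}
A \emph{learner} is a possibly randomized map from the training set $X=[x_1,\dots,x_n]\in\R^{d\times n}$ to a family of denoisers $\hat x(t,\cdot\,;X)$. It is \emph{equivariant} if, for every $X$ and every orthogonal $O$, the random functions $O^T\hat x(t,Oy;OX)$ and $\hat x(t,y;X)$ of $(t,y)$ have the same law. A procedure that outputs a probability law is called equivariant in the same sense. The backward process driven by an equivariant score is an example.

The RFNN score of \citet{GM} is equivariant. So is every network
\[
\hat s(t,x)=W_{\rm out}\,f_\vartheta(W_{\rm in}x,t)+c_\vartheta(t)\,x
\]
trained on the DSM loss by stochastic gradient descent, with $W_{\rm in},W_{\rm out}$ initialized at zero or with i.i.d.\ centered Gaussian entries. The hidden architecture, step sizes, momentum, weight decay and training time are arbitrary. Indeed, when the data and noise are rotated by $O$, the isometry $(W_{\rm in},W_{\rm out})\mapsto(W_{\rm in}O^T,OW_{\rm out})$ preserves the loss and the initial law. Coordinatewise optimizers such as Adam do not have this symmetry.

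\paragraph{Data Model: Lipschitz and Hidden Manifolds}
Throughout, $\xi\sim\cN(0,I_D)$, $D\le d$, and $L$ is a fixed constant. A \emph{Lipschitz manifold} is the law of $x=G(\xi)$, where
\[
\frac1d\|G(\xi)-G(\xi')\|^2\le\frac{L^2}D\|\xi-\xi'\|^2,\qquad \frac1d\E\|x\|^2\le L^2 .
\]
The \emph{hidden manifold model} \citep{Goldt} is $x=\sigma(M\xi/\sqrt D)$, where $M\in\R^{d\times D}$ has i.i.d.\ $\cN(0,1)$ entries and $\sigma$ acts entrywise. Learners know $\sigma$ and $D$. They know neither $M$ nor the latent variables $\Xi=[\xi_1,\dots,\xi_n]$.

\begin{assumption}\label{ass}
The folding $\sigma$ is $L$-Lipschitz, with Hermite expansion $\sigma=\sum_{k\ge1}\nu_k\mathrm{He}_k/\sqrt{k!}$ and $\sum_k\nu_k^2=1$.
\end{assumption}
This assumption is always in force. We call $\sigma$ \emph{regular} if $\sigma(g)$, with $g\sim\cN(0,1)$, has a density with finite differential entropy. After normalization, $\tanh$, $\sin$, $|\cdot|$ and leaky ReLU are regular, while ReLU is not.

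\section{Main Results}
Sections~\ref{sec:eq} and~\ref{sec:opt} concern sequences with $D\to\infty$ and $D/d\to0$. The ratio may vanish arbitrarily slowly, so the results also describe the proportional limit followed by $D/d\to0$. Section~\ref{sec:prop} keeps the ratio fixed.

\subsection{Evaluation Metrics: Test, Score, and Integrated Errors}
We set
\[
\cE_{\rm test}=\frac\gamma d\E\|x-\hat x(y)\|^2,\qquad
\cE_{\rm score}=\frac1d\E\|\hat s(x_t)-\nabla\log P_t(x_t)\|^2,\qquad
\cK(t)=\int_t^\infty\cE_{\rm score}\,dt' .
\]
Expectations are over all randomness. The first two are the errors used by \citet{GM}. They satisfy $\cE_{\rm test}=h_t\cE_{\rm score}+\cE^*_{\rm test}$, where $\cE^*_{\rm test}$ is the test error of the exact score. When $D/d\to0$ we have $\cE^*_{\rm test}\to0$ by \eqref{eq:U1}, so the test error determines the score error. The quantity $\cK(t)$ is the standard bound on the KL error per coordinate of the backward process stopped at $t$ \citep{Song}.

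Superscripts ``opt'' and ``eq'' denote infima over all learners and over equivariant learners. The posterior mean is optimal, so the I-MMSE relation \citep{GSV} and $d\gamma/dt=-2\gamma/h_t$ give
\begin{equation}\label{eq:bayes}
\cE^{\rm opt}_{\rm test}=\frac{2\gamma}d\,\partial_\gamma I(x;y|X),\qquad
\cK^{\rm opt}(t)=\frac1d\big[I(x;y|X)-I(x;y|M)\big].
\end{equation}
The equivariant optima are given by the same formulas, with $I(x;y|X)$ computed in the \emph{rotated model}, where all samples are multiplied by one unknown Haar matrix $O$. To see this, note that an equivariant learner has the same error in both models. Conversely, any learner becomes equivariant if we rotate its input at random and rotate its output back.

\subsection{Test Error for the Best Equivariant Learner}\label{sec:eq}
Let $P$ be the projection onto the span of the samples. Set
\[
P^\perp=I-P,\qquad k=\operatorname{rank}P^\perp,\qquad R_0=\frac1d\|P^\perp x\|^2,\qquad F(a,b)=\frac{ab}{a+b},
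\]
with $F(0,0)=0$. The \emph{projection denoiser} keeps $Py$ and applies James--Stein shrinkage to the rest:
\[
\sqrt\gamma\,\hat x(y)=Py+\Big(1-\frac{k-2}{\|P^\perp y\|^2}\Big)P^\perp y .
\]

\begin{theorem}\label{thm:any}
Let $P_0$ be any law with a finite second moment. Every equivariant learner has $\cE_{\rm test}\ge\E F(k/d,\gamma R_0)-2/d$. If $n\le d-3$, the projection denoiser has $\cE_{\rm test}\le\E F(k/d,\gamma R_0)+(n+4)/d$.
\end{theorem}

Depth, width and feature learning therefore gain nothing while $n\ll d$. The next theorem evaluates the bound and shows that it is also attained when $n\asymp d$. Let $c_1,c_2,\dots$ be the eigenvalues of $\Gamma=\E[xx^T]/d$, in decreasing order. Let $r\ge0$ be the largest solution of
\begin{equation}\label{eq:r}
r=\phi(r),\qquad \phi(\kappa)=\sum_j\frac{\kappa c_j}{\kappa+nc_j},\quad\phi(0)=0 .
\end{equation}

\begin{theorem}\label{thm:eq}
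Consider Lipschitz manifolds with $n,D\to\infty$ and $D/d\to0$. For every fixed $t>0$,
\[
\cE^{\rm eq}_{\rm test}=F\big((1-n/d)_+,\ \gamma r\big)+o(1),
\]
where the learners may be tailored to $G$. Moreover, the law $\hat P$ output by any equivariant generative procedure satisfies $\frac1d\E W_2^2(\hat P,P_0)\ge r-o(1)$.
\end{theorem}

\noindent\textbf{Proof Outline.} An equivariant learner cannot distinguish between directions orthogonal to its samples. This gives the lower bounds once we show that $R_0$ concentrates at $r$. For the upper bound, the latent variables carry $o(nd)$ information, while the data carry order $nd$. They can therefore be revealed to the learner at no cost. The learner then knows the best linear combination of the samples, and has only to denoise a residual in $d-n$ dimensions. The details are in Appendix~\ref{app:eq}.

\begin{corollary}\label{cor:stairs}
Consider the hidden manifold model with unknown $M$, and let $n,D\to\infty$ with $D^\ell\ll d\ll D^{\ell+1}$ for an integer $\ell\ge1$. Put $w_j=\sum_{i>j}\nu_i^2$. Then Theorem~\ref{thm:eq} holds with
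\[
\phi(\kappa)=\sum_{j=1}^{\ell}\frac{\kappa\,\nu_j^2}{\kappa+j!\,n\nu_j^2/D^j}+\frac{\kappa\,w_\ell}{\kappa+nw_\ell/d}.
\]
In particular, if $n/d\to\psi_n>0$, then
\begin{equation}\label{eq:last}
\cE^{\rm eq}_{\rm test}\to(1-\psi_n)_+\,\frac{\gamma w_\ell}{1+\gamma w_\ell}.
\end{equation}
\end{corollary}

The degree $j$ part of the manifold is learned at $n\asymp D^j$. Unless $\sigma$ is a polynomial of degree at most $\ell$, the error vanishes if and only if $n\ge(1-o(1))d$.

\subsection{Test Error for the Best Learner}\label{sec:opt}
For $q\in[0,1]$, consider the scalar model
\begin{equation}\label{eq:scalar}
\omega\sim\cN(0,q),\qquad \mathsf u\,|\,\omega\sim\cN(\omega,1-q),\qquad \mathsf x=\sigma(\mathsf u),\qquad \mathsf y=\sqrt\gamma\,\mathsf x+\mathsf z,
\end{equation}
with $\mathsf z\sim\cN(0,1)$ independent. Define
\begin{gather*}
e(q,\gamma)=\gamma\mmse(\mathsf x|\mathsf y,\omega),\qquad \iota(q,\gamma)=I(\mathsf x;\mathsf y|\omega),\\
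\Lambda(q)=-\tfrac12\big(q+\log(1-q)\big),\qquad \Phi_\alpha(q)=\Lambda(q)-\alpha I(\omega;\mathsf x)\qquad(q<1).
\end{gather*}

\begin{theorem}\label{thm:opt}
Consider the hidden manifold model with $D\to\infty$, $D/d\to0$ and $n/D\to\alpha\in(0,\infty)$. Fix $t>0$.
\begin{enumerate}
\item[(a)] For all but countably many $\alpha<1$, the function $\Phi_\alpha$ has a unique minimizer $q^*\in[0,1)$. For each such $\alpha$,
\[
\cE^{\rm opt}_{\rm test}\to e(q^*,\gamma)>0,\qquad \cK^{\rm opt}(t)\to\iota(q^*,\gamma).
\]
\item[(b)] If $\alpha>1$ and $\sigma$ is regular, both errors tend to zero.
\end{enumerate}
\end{theorem}

No monotonicity or linear component is required of $\sigma$. If $\sigma$ is strictly monotone, then $I(\omega;\mathsf x)=-\frac12\log(1-q)$ and $q^*=\alpha$.

\medskip
\noindent\textbf{Proof Outline.} Again the latent variables can be revealed at no cost. Each row of $X$ then becomes the label vector of a separate perceptron, whose weights are a row of $M$. We apply the known formula for noisy labels and show that the noise can be removed when $\alpha<1$. See Appendix~\ref{app:opt}.

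\medskip
For an efficient learner, define
\[
J(q)=1-\frac{\mmse(\mathsf u|\mathsf x,\omega)}{1-q},\qquad q_{\rm alg}=\inf\{q\in[0,1):q\ge\alpha J(q)\},
\]
with $q_{\rm alg}=1$ if the set is empty.

\begin{theorem}\label{thm:alg}
In the setting of Theorem~\ref{thm:opt}, suppose $\nu_1\ne0$. For every $\epsilon>0$, a polynomial-time algorithm outputs a denoiser and a sampler for a law $\hat P$ with
\[
\limsup\cE_{\rm test}\le e(q_{\rm alg},\gamma)+\epsilon,\qquad
\limsup\frac1d\E W_2^2(\hat P,P_0)\le\sum_j\nu_j^2(1-q_{\rm alg}^j)+\epsilon .
\]
We have $q_{\rm alg}=1$ whenever $\alpha\ge L^2/\nu_1^2$. If $\sigma$ is strictly monotone, then $q_{\rm alg}=\min(\alpha,1)$, so the denoiser is optimal up to $\epsilon$ for every $\alpha$.
\end{theorem}

The algorithm runs approximate message passing (AMP) on each row of $X$, using the Gram matrix of the data in place of the unknown design. It is described in Appendix~\ref{app:alg}.

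\subsection{Score Error in the Proportional Regime}\label{sec:prop}
When $D/d$ is fixed, the exact score has a positive test error. Learning the manifold is then expressed by the behavior of $\cK(t)$ as $t\to0$. Missing a positive fraction of the normal directions costs a score error of order $1/t$, so that $\cK(t)$ diverges logarithmically.

\begin{theorem}\label{thm:prop}
Consider the hidden manifold model with regular $\sigma$, $D/d\to\psi_D\in(0,1)$ and $n/d\to\psi_n\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\psi_n>\psi_D$, then $\sup_{t>0}\limsup_{d}\cK^{\rm opt}(t)<\infty$.
\item[(b)] If $\psi_n<\psi_D$, then $\displaystyle\liminf_{t\to0}\liminf_d\frac{\cK^{\rm opt}(t)}{\log(1/t)}\ge\frac{1-\psi_D}2$.
\item[(c)] If $\sigma$ is not linear and $\psi_n<1$, then $\displaystyle\liminf_{t\to0}\liminf_d\frac{\cK^{\rm eq}(t)}{\log(1/t)}\ge\frac{(1-\psi_n)(1-\psi_D)}2$.
\end{enumerate}
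\end{theorem}

The proof is in Appendix~\ref{app:prop}. For linear $\sigma$ the model is rotation invariant, so $\cK^{\rm eq}=\cK^{\rm opt}$. An arbitrarily weak non-linearity thus moves the equivariant threshold from $D$ to at least $d$, and leaves the optimal threshold at $D$.

\subsection{Discussion}
\paragraph{Non-linearity as noise}
Take $\ell=1$ in Corollary~\ref{cor:stairs} and $D\ll n\ll d$. The best equivariant error is $\gamma w_1/(1+\gamma w_1)$, which is the error caused by isotropic Gaussian noise of variance $w_1=1-\nu_1^2$. The picture of \citet{GM} therefore extends from random features to all equivariant learners. With $w_1=0.05$ and $t=0.001$, the values in their plots, this error is about $0.96$. The zero score has error $1$, while the best learner has error tending to $0$. The factor $1-\psi_n$ in \eqref{eq:last} shows that the noise picture fails for the best equivariant learner when $n\asymp d$.

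\paragraph{Breaking the symmetry}
One coordinatewise non-linearity after the projection already restores linear sample complexity. A smaller symmetry group, such as that of a shared patch embedding, costs nothing.

\begin{proposition}\label{prop:break}
Consider the setting of Theorem~\ref{thm:opt}.
\begin{enumerate}
\item[(a)] If $\nu_1\neq0$, the denoiser $\hat x=\sigma\big(Py/(\nu_1\sqrt\gamma)\big)$ has $\cE_{\rm test}\le\gamma L^2/(\nu_1^2\alpha)+o(1)$.
\item[(b)] Split the coordinates into patches of size $b$, with $b^2=o(dD)$. Theorem~\ref{thm:opt} remains true for learners that are equivariant under a common rotation of all patches.
\end{enumerate}
\end{proposition}

\paragraph{Deeper manifolds}
The coordinates help only with the last layer of a generator. A dense layer placed after a folding forces the equivariant obstruction on every learner.

\begin{proposition}\label{prop:deep}
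Let $v=G(\xi)\in\R^{D'}$ be a Lipschitz manifold with $\E\|v\|^2/D'\to1$, and let $r$ solve \eqref{eq:r} for $v$. Let $x=\sigma(Wv/\sqrt{D'})$, with $W$ an unknown standard Gaussian matrix. As $n,D\to\infty$, every learner has $\cE_{\rm test}\ge e((1-r)_+,\gamma)-o(1)$.
\end{proposition}

Suppose that $v$ is itself a hidden manifold with a non-polynomial folding, and that $D'$ is polynomial in $D$. By \eqref{eq:rlow}, vanishing error then requires $n\ge(1-o(1))D'$, however small $D/D'$ is.

\section{Conclusion and Future Work}
A regular non-linear hidden manifold can be learned from $D$ samples, as a linear one can. Rotation-equivariant learners generally need $d$ samples, whether or not they learn features. What they exploit is the approximate linear span of the data. For the hidden manifold model, the missing ingredient is access to the coordinates in which the folding acts.

Our exact curves require $D/d\to0$. At a fixed ratio we prove only the bounds of Theorem~\ref{thm:prop}. The learner attaining \eqref{eq:last} is a posterior mean, and we do not know an efficient equivariant substitute. It also remains to decide whether a coordinatewise optimizer alone lets a fully connected network reach the scale $n\asymp D$.

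\appendix
\section{Revealing the latent variables}
Constants $C$ do not depend on the dimensions. We write $\mathsf h$ for differential entropy and $\|\cdot\|_1$ for the trace norm.

If $z$ is independent of $(x,\mathcal D)$, then $I(x;y|\mathcal D)=\mathsf h(y|\mathcal D)-\mathsf h(z)$. This quantity decreases when $\mathcal D$ is enlarged, is subadditive over orthogonal blocks, and is at most $\frac\gamma2\E\|x-f(\mathcal D)\|^2$ for any $f$. It is concave in $\gamma$, with derivative half the MMSE \citep{GSV}. Hence, if $\frac1dI(x;y|X)$ converges for every $\gamma$ to a differentiable function, we may pass to the limit in \eqref{eq:bayes}. For a scalar input, the information and the MMSE are continuous in the input law for $W_2$ \citep{WuV}.

Let $\xi'$ be a standard Gaussian vector with coordinatewise correlation $1-\delta$ with $\xi$, where $0<\delta\le1$. In the hidden manifold model,
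\begin{equation}\label{eq:U1}
I(x;y|M)\le I(\xi;\xi')+I(x;y|M,\xi')\le\tfrac D2\log(1/\delta)+\gamma L^2\delta d .
\end{equation}
The same bound holds for $I(x;y)$ on a Lipschitz manifold. If $D/d\to0$, this information is $o(d)$, and $\cE^*_{\rm test}\to0$ by concavity.

Write the training set as $X=X(\theta,\zeta)$, with $\theta$ and $\zeta$ independent. Call $\zeta$ \emph{cheap} if, for each $\delta>0$, one can generate from $\zeta$ a variable $\zeta'$ such that
\[
I(\zeta;\zeta')=o(nd),\qquad \E\|X(\theta,\zeta)-X(\theta,\zeta')\|_F^2\le\delta nd .
\]
Correlated Gaussian copies show that $\Xi$ is cheap when $D=o(d)$. They also show that $(M,\Xi)$ is cheap when, in addition, $D=o(n)$. Both statements hold in the rotated model too.

Split $X=[X_1,X_2]$ into $n_1$ and $n_2$ columns. For a fixed $\gamma_0$, set $Y_1=\sqrt{\gamma_0}X_1+Z_1$ and $Y_2=\sqrt\gamma X_2+Z_2$, with independent standard Gaussian noise.

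\begin{lemma}\label{lem:cheap}
We have
\begin{equation}\label{eq:sandwich}
I(x;y|X)\le\frac{I(X_2;Y_2|Y_1)}{n_2},\qquad I(x;y|X_1)\ge\frac{I(X_2;Y_2|X_1,\zeta)}{n_2}.
\end{equation}
If $\zeta$ is cheap and $n_2/n$ is bounded below, then
\begin{equation}\label{eq:cheap}
I(x;y|X)\le\frac{I(X_2;Y_2|Y_1,\zeta)}{n_2}+o(d).
\end{equation}
\end{lemma}
\begin{proof}
Expand $I(X_2;Y_2|Y_1)$ column by column with the chain rule. Each term concerns one sample given noisy versions of fewer than $n$ others. By exchangeability, it is at least $I(x;y|X)$. This proves the first inequality. The second follows by subadditivity and then conditioning on $\zeta$.

Next, $I(X_2;Y_2|Y_1)=I(\zeta;Y_2|Y_1)+I(X_2;Y_2|Y_1,\zeta)$. The first term is at most
\[
I(\zeta;Y_1,Y_2,\zeta'|\theta)\le I(\zeta;\zeta')+\tfrac12\max(\gamma,\gamma_0)\,\delta nd .
\]
As $\delta$ is arbitrary, this term is $o(nd)$.
\end{proof}

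\section{Proofs for equivariant learners}\label{app:eq}
\subsection{Proof of Theorem~\ref{thm:any}}
Fix $X$ and $x$, and put $\theta=\sqrt\gamma P^\perp x$ and $b=\|\theta\|^2=\gamma dR_0$. An equivariant learner has the same risk at $x$ as at $Ox$, for every $O$ fixing the samples. Its risk for $\theta$ is therefore at least the Bayes risk when $\theta$ is uniform on the sphere of radius $\sqrt b$ in $\R^k$ and $y'=\theta+z'$ is observed.

Reveal $\langle\theta,y'\rangle$ as well. By symmetry, the posterior mean is then the projection of $\theta$ on $y'$. Its squared error is $bA/B$, where $A\sim\chi^2_{k-1}$, $B=A+(\sqrt b+g)^2$, and $g\sim\cN(0,1)$ is independent of $A$. For $k\ge2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:sphere}
b\,\E\frac AB\ge b\,\frac{(\E A)^2}{\E[AB]}=\frac{(k-1)b}{k+2+b}\ge F(k,b)-2 .
\end{equation}
For $k\le1$ the final bound is trivial. Dividing by $d$ proves the lower bound.

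By Stein's identity and Jensen's inequality, the James--Stein risk on the range of $P^\perp$ is
\[
k-(k-2)^2\,\E\|y'\|^{-2}\le k-\frac{(k-2)^2}{k+b}\le F(k,b)+4 .
\]
The range of $P$ contributes at most $n$. \qed

\subsection{Distance to the span of the samples}
Let $\tau=\tr\Gamma\le L^2$. Jensen's inequality in \eqref{eq:r} gives $r\le\tau(1-n/d)_+$. The function $f(\kappa)=\phi(\kappa)/\kappa$ is at least $1$ on $(0,r]$ and is below $1$ on $(r,\infty)$. By Cauchy--Schwarz, $-f'\ge f^2/\tau$, so $1/f(\kappa)\ge1+(\kappa-r)/\tau$ for $\kappa>r$. Thus
\begin{equation}\label{eq:stable}
\kappa-\phi(\kappa)\le0\quad(\kappa\le r),\qquad \kappa-\phi(\kappa)\ge\frac{(\kappa-r)^2}{\tau+\kappa}\quad(\kappa>r).
\end{equation}
Consequently $r$ changes by at most $C\sqrt\eta$ if $(c_j)$ changes by $\eta$ in $\ell^1$, or if $n$ changes by a factor $1-\eta$.

For $\lambda>0$, let $\Pi=\lambda(XX^T/d+\lambda)^{-1}$ and
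\begin{equation}\label{eq:ridge}
R_\lambda=\min_{\beta\in\R^n}\Big\{\frac1d\|x-X\beta\|^2+\lambda\|\beta\|^2\Big\}=\frac1dx^T\Pi x .
\end{equation}

\begin{lemma}\label{lem:span}
Consider Lipschitz manifolds with $n,D\to\infty$ and any $d\ge D$. Fix $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] $\E|R_\lambda-r|\le C\sqrt\lambda+o(1)$ with $C=C(L)$, and $\E|R_0-r|\to0$.
\item[(ii)] The expected number of eigenvalues of $K=X^TX/d$ below $\lambda$ is at most $n(2\lambda/r+o(1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The minimizer in \eqref{eq:ridge} satisfies $\|x-X\beta\|\le\|x\|$ and $\|\beta\|\le\|x\|/\sqrt{\lambda d}$. Hence the gradient of $R_\lambda$ with respect to $(\xi,\Xi)$ has norm at most $C_\lambda(1+\|x\|^2/d)/\sqrt D$. The variable $\|x\|/\sqrt d$ has bounded moments, so the Gaussian Poincar\'e inequality gives $\operatorname{Var}R_\lambda\to0$. Put $\kappa=\lambda+\E R_\lambda$.

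Let $\Pi^+$ be defined like $\Pi$, with $x$ added to the samples. Then $\Pi^+x=\lambda\Pi x/(\lambda+R_\lambda)$ and $\|\Pi^+-\Pi\|_1\le1$. The definition of $\Pi^+$ and exchangeability give, for deterministic $A$ with $\|A\|=O(1/n)$,
\[
\tr A=\E\tr(\Pi^+A)+(n+1)\,\E\frac{x^TA\Pi x/d}{\lambda+R_\lambda}
=\E\tr\big[\Pi(I+n\Gamma/\kappa)A\big]+o(1).
\]
Let $B$ be $\Gamma$ restricted to any set of its eigenvectors. We may take $A=(I+n\Gamma/\kappa)^{-1}B$, since its norm is at most $\kappa/n$. This yields
\begin{equation}\label{eq:deteq}
\E\tr(\Pi B)=\tr\big[(I+n\Gamma/\kappa)^{-1}B\big]+o(1).
\end{equation}
For $B=\Gamma$ it reads $\kappa-\phi(\kappa)=\lambda+o(1)$. By \eqref{eq:stable}, $r\le\kappa\le r+C\sqrt\lambda$ eventually. This proves the first claim in (i).

Let $K^+$ be the normalized Gram matrix of all $n+1$ points. By the Schur complement formula, each diagonal entry of $\lambda(K^++\lambda)^{-1}$ has the law of $\lambda/(\lambda+R_\lambda)$. By interlacing,
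\begin{equation}\label{eq:small}
\E\tr\lambda(K+\lambda)^{-1}\le n\big(\lambda/\kappa+o(1)\big),
\end{equation}
which proves (ii).

It remains to remove the ridge. We have $0\preceq\Pi-P^\perp\preceq\Pi$, and $\E\tr(\Pi-P^\perp)$ is bounded by \eqref{eq:small}. Split $\Gamma$ at the eigenvalue $T/n$. Use \eqref{eq:small} for the lower part and \eqref{eq:deteq} for the upper part:
\[
\E|R_\lambda-R_0|=\E\tr\big[(\Pi-P^\perp)\Gamma\big]\le T\lambda/\kappa+\tau\kappa/T+o(1).
\]
Choose $T=\kappa/\sqrt\lambda$ and let $\lambda\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:eq}}
We may assume $n\le d$, since $r=0$ for $n\ge d$ and samples can be discarded. Pass to a subsequence on which $r$ and $\chi=1-n/d$ converge, and use the same letters for the limits.

\paragraph{Test error.} The function $F$ is increasing and $1$-Lipschitz in each argument. Theorem~\ref{thm:any} and Lemma~\ref{lem:span} therefore give the lower bound. They also give the upper bound if $\chi=1$.

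Let $\chi<1$, and work in the rotated model. First consider an oracle that knows the latent variables of the training and test points and sees $\tilde X=X+\lambda Z$, with $\lambda$ small. It knows all inner products between these points, hence the minimizer $\beta$ of \eqref{eq:ridge}. Let $Q$ project onto the left singular vectors of $\tilde X/\sqrt d$ with singular value at least $\lambda^{1/4}$.

With probability $1-e^{-cd}$ we have $\|Z\|\le3\sqrt d$. On this event, the normal equation $X^T(x-X\beta)/d=\lambda\beta$ gives
\[
\|Q(x-X\beta)\|\le\frac{\|\tilde X^T(x-X\beta)\|}{\lambda^{1/4}\sqrt d}\le4\lambda^{1/4}\|x\|,\qquad
\|(\tilde X-X)\beta\|\le3\sqrt\lambda\,\|x\| .
\]
If $r>0$, Weyl's inequality and Lemma~\ref{lem:span}(ii) at level $4\sqrt\lambda$ give $\E\tr Q\ge n(1-8\sqrt\lambda/r-o(1))$. For $a\in[0,1]$, consider
\[
\hat x=\tilde X\beta+a(I-Q)\big(y/\sqrt\gamma-\tilde X\beta\big).
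\]
As $D\to\infty$ and then $\lambda\to0$, its test error is at most $(1-a)^2\gamma r+a^2\chi$. The minimum over $a$ is $F(\chi,\gamma r)$. If $r=0$, take $a=0$.

Apply \eqref{eq:cheap} with $\zeta=\Xi$, $\gamma_0=\lambda^{-2}$ and $n_2=\lceil\eta n\rceil$. By subadditivity and I-MMSE, its right side is bounded through the error of the oracle with $n_1$ samples. Let $\lambda\to0$ and then $\eta\to0$, using \eqref{eq:stable}. We obtain
\[
\limsup\frac1dI(x;y|X)\le\frac12\int_0^\gamma\frac{F(\chi,\gamma' r)}{\gamma'}\,d\gamma' .
\]
The lower bound on the test error and Fatou's lemma give the matching lower limit. Differentiating in $\gamma$ proves the formula.

\paragraph{Wasserstein error.} We may assume $\chi>0$, since otherwise $r=0$. Let $\hat x\sim\hat P$, and let $v$ be the direction of $P^\perp\hat x$, chosen uniformly if this vector vanishes. By equivariance, given $X$, the vector $v$ is uniform on the unit sphere in the range of $P^\perp$. Under any coupling,
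\[
\|x-\hat x\|^2\ge\|P^\perp x\|^2-\langle x,v\rangle^2 .
\]
Write $v=g/\|g\|$ with $g\sim\cN(0,P^\perp)$. The Sudakov--Fernique inequality and Gaussian concentration give, conditionally on $X$,
\[
\E\sup_{\|\xi\|\le2\sqrt D}\langle G(\xi),v\rangle^2=\frac1k\,\E\sup_{\|\xi\|\le2\sqrt D}\langle G(\xi),g\rangle^2\le\frac{CdD}k=o(d).
\]
The event $\|\xi\|>2\sqrt D$ contributes $o(d)$. Lemma~\ref{lem:span} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:stairs}}
With high probability $\|M\|\le3\sqrt d$, and then the model is a Lipschitz manifold given $M$. Rescaling the rows of $M$ to norm $\sqrt D$ changes $x/\sqrt d$ by $O(D^{-1/2})$ in $L^2$. Let $\Omega$ be the matrix of cosines between the rows. Mehler's formula gives
\begin{equation}\label{eq:mehler}
\Big\|\Gamma-\frac1d\sum_j\nu_j^2\,\Omega^{\circ j}\Big\|_1\to0\quad\text{in probability}.
\end{equation}
For $j>\ell$ we have $\E\|\Omega^{\circ j}-I\|_F^2/d\le Cd/D^{\ell+1}$. These terms therefore sum to $w_\ell I/d$, up to $o(1)$ in trace norm. Since $\E[R_0|M,X]=\tr(P^\perp\Gamma)$, Lemma~\ref{lem:span} gives
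\begin{equation}\label{eq:rlow}
r\ge w_\ell(1-n/d)-o(1)\qquad\text{whenever }D\le d\ll D^{\ell+1}.
\end{equation}

For $j\le\ell$, let $\Psi(v)\in\R^{N_j}$ list an orthonormal basis of spherical harmonics of degree $j$. Then $N_j\sim D^j/j!$ and $\|\Psi(v)\|^2=N_j$. By the Gegenbauer expansion, $\langle v,v'\rangle^j$ equals $(1-O(1/D))\langle\Psi(v),\Psi(v')\rangle/N_j$ plus a positive semidefinite kernel with diagonal $O(1/D)$. For $d$ independent uniform unit vectors,
\[
\E\Big\|\frac1d\sum_i\Psi(v_i)\Psi(v_i)^T-I\Big\|_F^2\le N_j^2/d=o(N_j).
\]
So $\Omega^{\circ j}/d$ is within $o(1)$ in trace norm of a rank $N_j$ projection divided by $N_j$.

Because $N_1\ll\dots\ll N_\ell\ll d$, these projections and the identity can be made mutually orthogonal by removing a vanishing fraction of each range. Up to $o(1)$ in $\ell^1$, the spectrum of $\Gamma$ thus consists of $\nu_j^2/N_j$ with multiplicity $N_j$, and $w_\ell/d$ with multiplicity $d$. By \eqref{eq:stable}, we may use the stated $\phi$.

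Finally, the upper bound in Theorem~\ref{thm:eq} does not need $M$. If $\chi=1$, it uses the projection denoiser. If $\chi<1$, then $\zeta=(M,\Xi)$ is cheap and can be given to the oracle. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\textbf{I. The scalar problem.} Realize $(\omega,\mathsf u)$ as $(B_q,B_1)$ for a Brownian motion $B$. For any observation $\mathsf o$ of $\mathsf u$ and $q'<q<1$,
\begin{equation}\label{eq:brown}
0\le I(B_q;\mathsf o)-I(B_{q'};\mathsf o)\le I(B_q;B_1|B_{q'})=\frac12\log\frac{1-q'}{1-q}.
\end{equation}
Hence $\Phi_\alpha$ and $\iota(q,\gamma)=\iota(0,\gamma)-I(\omega;\mathsf y)$ are continuous in $q<1$. For $\alpha<1$, the bound $\Phi_\alpha(q)\ge-\frac12-\frac{1-\alpha}2\log(1-q)$ keeps minimizers away from $1$.

The function $\alpha\mapsto\min\Phi_\alpha$ is concave. Where it is differentiable, all minimizers have the same $I(\omega;\mathsf x)$, hence the same $\Lambda(q)$, hence the same $q$. This proves the uniqueness claim.

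\medskip
\noindent\textbf{II. Noisy labels.} We use Theorem~1 of \citet{Barbier} for a Gaussian prior. Let $m\sim\cN(0,I_D)$ and
\[
o_j=\varphi(\langle m,\xi_j\rangle/\sqrt D,A_j)+z_j,\qquad j\le n,
\]
where the $A_j$ are i.i.d.\ with finitely many values and $\varphi$ is Lipschitz in its first argument. If $n/D\to\alpha$, the theorem states that
\[
\frac1DI(m;o|\Xi)\to\min_{0\le q<1}\big\{\Lambda(q)+\alpha I(\mathsf u;\mathsf o|\omega)\big\},\qquad \mathsf o=\varphi(\mathsf u,A)+\mathsf z .
\]
The formula extends to labels of two known types. Let $A_j\in\{0,1\}$ select the type, and add $TA_j$ to $\varphi$. Revealing the types changes the information per label by at most $H(A_1|o_1)$, which vanishes as $T\to\infty$. The same bound holds in the scalar model. Fixing the number of labels of each type changes the total information by $o(D)$.

Given $\Xi$, the rows of $X$ are independent perceptrons. Let $n_1/D\to\alpha_1$ and $n_2/D\to\eta>0$. Put $\Phi_{\alpha_1,\gamma_0}(q)=\Lambda(q)-\alpha_1I(\omega;\sqrt{\gamma_0}\,\mathsf x+\mathsf z)$. Subtracting the formula for $Y_1$ from that for $(Y_1,Y_2)$ gives
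\begin{equation}\label{eq:T}
\frac{I(X_2;Y_2|Y_1,\Xi)}{dn_2}\to\frac1\eta\Big[\min_q\big\{\Phi_{\alpha_1,\gamma_0}(q)+\eta\,\iota(q,\gamma)\big\}-\min_q\Phi_{\alpha_1,\gamma_0}(q)\Big].
\end{equation}
As $\gamma_0\to\infty$, the function $\Phi_{\alpha_1,\gamma_0}$ decreases to $\Phi_{\alpha_1}$, by data processing and lower semicontinuity of mutual information. So the infima converge. For $\alpha_1<1$, the right side of \eqref{eq:T} tends to the same expression with $\Phi_{\alpha_1}$, which we call $\mathcal T(\alpha_1,\eta)$.

\medskip
\noindent\textbf{III. Removing the noise.} Let $\alpha_1<1$. We show that
\begin{equation}\label{eq:clean}
\frac{I(X_2;Y_2|X_1,\Xi)}{dn_2}\to\mathcal T(\alpha_1,\eta).
\end{equation}
Condition on $\Xi$. Let $m,\mathbf x,\tilde{\mathbf x},\mathbf y$ be corresponding rows of $M,X_1,Y_1,Y_2$. Write $m=\sqrt{1-\delta}\,m'+\sqrt\delta\,m''$, with independent standard Gaussian vectors and $\delta\le1/2$. The difference to be bounded is
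\[
0\le I(m;\mathbf y|\tilde{\mathbf x})-I(m;\mathbf y|\mathbf x)=I(\mathbf x;\mathbf y|\tilde{\mathbf x})\le I(\mathbf x;m'|\tilde{\mathbf x})+I(m;\mathbf y|m').
\]
The last term has mean at most $\gamma L^2\delta n_2/2$.

With probability tending to one, $\Xi_1^T\Xi_1/D\succeq\frac12(1-\sqrt{\alpha_1})^2I$ and its diagonal lies in $[3/4,2]$. The complementary event contributes $o(D)$, because the difference is at most $I(m;\mathbf y)$, which depends only on $\Xi_2$ and has mean $O(D)$.

On the good event, put $\delta'=\delta(1-\sqrt{\alpha_1})^2/2$. We can write $\Xi_1^Tm/\sqrt D=u^0+\sqrt{\delta'}g$, with $g$ standard Gaussian and independent of $(u^0,m')$. The pairs $(\mathbf x_j,\tilde{\mathbf x}_j)$ are independent given $u^0$. Thus, for any kernel $Q$,
\[
I(\mathbf x;m'|\tilde{\mathbf x})\le I(\mathbf x;u^0|\tilde{\mathbf x})\le\sum_{j\le n_1}\E\,\mathrm{KL}\big(P_{\mathbf x_j|\tilde{\mathbf x}_j,u^0_j}\,\big\|\,Q(\cdot|\tilde{\mathbf x}_j)\big).
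\]
Take $Q$ to be the law of $\mathsf x$ given $\tilde{\mathsf x}$ in the scalar version of this experiment with $\mathsf u^0\sim\cN(0,2)$. Each $u^0_j$ is centered with variance in $[1/2,2]$, so its density is at most twice that of $\mathsf u^0$. The sum is therefore at most
\[
2n_1\big[I(\mathsf u^0;\mathsf x)-I(\mathsf u^0;\tilde{\mathsf x})\big].
\]
The first information is finite because $\delta'>0$. So the bracket vanishes as $\gamma_0\to\infty$. Taking $D\to\infty$, $\gamma_0\to\infty$ and $\delta\to0$, in this order, proves \eqref{eq:clean}.

\medskip
\noindent\textbf{IV. Conclusion.} For (a), combine Lemma~\ref{lem:cheap} for $\zeta=\Xi$ with \eqref{eq:T} and \eqref{eq:clean}:
\[
\mathcal T(\alpha,\eta)\le\liminf\frac{I(x;y|X)}d\le\limsup\frac{I(x;y|X)}d\le\mathcal T(\alpha-\eta,\eta).
\]
The number $\mathcal T(\alpha_1,\eta)$ lies between the values of $\iota$ at minimizers of the two problems defining it. As $\eta\to0$, all these minimizers tend to $q^*$. Hence $\frac1dI(x;y|X)\to\iota(q^*,\gamma)$ for every $\gamma$. Now apply \eqref{eq:bayes} and \eqref{eq:U1}.

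For (b), regularity gives
\[
I(\omega;\mathsf x)\ge\mathsf h(\mathsf x)-\tfrac12\log\big(2\pi eL^2(1-q)\big).
\]
Thus $\inf\Phi_{\alpha_1}=-\infty$ for $1<\alpha_1<\alpha$. Since $\Phi_{\alpha_1,\gamma_0}\ge\Phi_{\alpha_1}$, which is bounded on compact subsets of $[0,1)$, the minimizers $q_{\gamma_0}$ of $\Phi_{\alpha_1,\gamma_0}$ tend to $1$. The right side of \eqref{eq:T} is at most $\iota(q_{\gamma_0},\gamma)\le\gamma L^2(1-q_{\gamma_0})/2$. By \eqref{eq:cheap}, $I(x;y|X)=o(d)$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}
\textbf{I. Known latent variables.} Let $H=\Xi^T\Xi/D$. For a row $\mathbf x=\sigma(\Xi^Tm/\sqrt D)$ of $X$, start from $v^0=g^{-1}=0$, $\beta_0=0$ and $q_0=0$, and iterate
\begin{equation}\label{eq:amp}
\omega^k=Hv^k-\beta_kg^{k-1},\qquad g^k=g_k(\mathbf x,\omega^k),\qquad v^{k+1}=\beta_{k+1}(g^k-b_kv^k).
\end{equation}
Each $g_k$ is smooth, bounded and Lipschitz. It is centered under the model \eqref{eq:scalar} at $q=q_k$, and in that model we set
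\begin{gather*}
b_k=\alpha\E\partial_\omega g_k,\qquad \mu_k=\frac{\alpha\E[(\mathsf u-\omega)g_k]}{1-q_k},\\
\beta_{k+1}=\frac{\mu_k}{\mu_k^2+\alpha\E g_k^2},\qquad q_{k+1}=\beta_{k+1}\mu_k .
\end{gather*}
In terms of $\hat m^k=\Xi v^k/\sqrt D$, this is generalized AMP with a linear input denoiser. Its state evolution \citep{Rangan,JM} states that the empirical law of $(\Xi^Tm/\sqrt D,\omega^k)$ converges in $W_2$ to that of $(\mathsf u,\omega)$ at $q_k$. It also states that $\langle m,\hat m^k\rangle/D$ and $\|\hat m^k\|^2/D$ tend to $q_k$. All limits hold in probability.

Choosing $g_k$ close to $\E[\mathsf u-\omega|\mathsf x,\omega]$ makes $q_{k+1}/(1-q_{k+1})$ arbitrarily close to $\alpha J(q_k)/(1-q_k)$. The function $J$ is lower semicontinuous, being a supremum of continuous functions of $q$. Let $\bar q$ be the supremum of the reachable overlaps. If $\bar q<q_{\rm alg}$, then $\alpha J(\bar q)>\bar q$, and one more step from near $\bar q$ exceeds $\bar q$. So finitely many steps reach an overlap $q\ge q_{\rm alg}-\epsilon'$, for any $\epsilon'>0$.

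The test function $\mathsf x-\E[\mathsf x|\omega]$ has covariance $(1-q)\nu_1$ with $\mathsf u-\omega$ and variance at most $L^2(1-q)$. Hence $J\ge\nu_1^2/L^2$. For injective $\sigma$, $J=1$. This proves the claims about $q_{\rm alg}$.

\medskip
\noindent\textbf{II. Estimating the Gram matrix.} We linearize $K=X^TX/d$ as in \citet{EK}. Given $\Xi$, each entry of $K$ is an average of $d$ independent terms. The Hermite coefficients of $\sigma(\rho\,\cdot)$ differ from those of $\sigma$ by at most $L|\rho-1|$. Since $\nu_0=0$, Mehler's formula gives
\[
\E(K_{ij}-\nu_1^2H_{ij})^2\le C(d^{-1}+D^{-2})\quad(i\ne j),\qquad \E(K_{ii}-1)^2\le C/D .
\]
Let $\hat H$ be $(K-(1-\nu_1^2)I)/\nu_1^2$, with eigenvalues clipped to $[0,(2+\sqrt\alpha)^2]$. This interval contains the spectrum of $H$ with high probability. Therefore $\|\hat H-H\|_F^2=o(D)$ in probability. For the test point, the same computation gives
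\[
\E\|\hat p-p\|^2\to0,\qquad p=\frac{\Xi^T\xi}D,\qquad \hat p=\frac{X^Ty}{\nu_1^2\sqrt\gamma\,d}.
\]

\medskip
\noindent\textbf{III. Stability.} Let $A^k\in\R^{d\times n}$ collect the vectors $v^k$ of all rows. Given $\Xi$ with $\|H\|$ bounded, its rows are independent $C$-Lipschitz functions of Gaussian vectors. Let $\bar v$ be their mean. A net argument gives $\|A^k-\mathbf 1\bar v^T\|\le C\sqrt d$ with high probability.

To bound $\bar v$, apply the vector-valued state evolution of \citet{JM} to two rows at once. Their weights are asymptotically orthogonal and each $g_k$ is centered. By induction, the limiting Gaussian variables of the two rows are independent. Hence $\langle v_1^k,v_2^k\rangle/D\to0$. These variables are bounded, and their conditional mean is $\|\bar v\|^2/D$. Thus $\|\bar v\|^2=o(D)$ in probability, and
\[
\|A^k(\hat H-H)\|_F\le C\sqrt d\,\big(\|\hat H-H\|_F+\|\bar v\|\big)=o(\sqrt{dD}).
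\]

The algorithm runs \eqref{eq:amp} with $\hat H$ in place of $H$. By induction and the Lipschitz property, its iterates are within $o(\sqrt{dD})$ of $A^k$ in Frobenius norm. Let $A$ be the last ideal iterate. Let $\hat A$ be the last computed iterate, with singular values clipped at $C\sqrt d$. Clipping is a projection onto a convex set containing $A-\mathbf 1\bar v^T$, so $\|\hat A-A\|_F=o(\sqrt{dD})$ still holds.

\medskip
\noindent\textbf{IV. The outputs.} Given $(M,\Xi)$, we have $p\sim\cN(0,H/D)$. Therefore, in probability,
\[
\|\hat A\hat p-Ap\|\le C\sqrt d\,\|\hat p-p\|+\|(\hat A-A)p\|=o(\sqrt d).
\]
Also $(Ap)_i=\langle\hat m_i,\xi\rangle/\sqrt D$, so $(x_i,y_i,(Ap)_i)$ converges in law to $(\mathsf x,\mathsf y,\omega)$ at overlap $q$. Output $\hat x_i=f(y_i,(\hat A\hat p)_i)$, where $f$ is a bounded Lipschitz approximation of $\E[\mathsf x|\mathsf y,\omega]$. Its limiting test error is arbitrarily close to $e(q,\gamma)$. This function is non-increasing in $q$, and left-continuous by martingale convergence. The first bound follows.

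To generate a sample, draw $g\sim\cN(0,I_n)$ and output $\bar f(\hat A\hat H^{1/2}g/\sqrt D)$. Here $\bar f$ is a bounded Lipschitz approximation of $\E[\mathsf x|\omega]$. Couple $g$ with $\xi$ so that $p=H^{1/2}g/\sqrt D$. The Powers--St\o rmer inequality gives
\[
\|\hat H^{1/2}-H^{1/2}\|_F^2\le\|\hat H-H\|_1=o(D),
\]
so the preceding estimate applies again. The limiting cost per coordinate of this coupling is arbitrarily close to $\mmse(\mathsf x|\omega)=\sum_j\nu_j^2(1-q^j)$. \qed

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}
It suffices to consider $\gamma\ge1$. Note that $\log\gamma=\log(1/t)+O(1)$ as $t\to0$. In this section constants do not depend on $\gamma$, and inequalities hold for all $d$ large enough depending on $\gamma$. Taking $\delta=1/\gamma$ in \eqref{eq:U1} gives
\begin{equation}\label{eq:P1}
I(x;y|M)\le\tfrac D2\log\gamma+Cd .
\end{equation}

For a matching bound, let $B$ be a $D\times D$ standard Gaussian matrix. Let $\mathbf x=\sigma(Bg/\sqrt D)$ with $g\sim\cN(0,I_D)$, and $\mathbf y=\sqrt\gamma\,\mathbf x+z$. Let $\pi$ be the law of $\mathsf y$. Among fixed product laws, the product of the marginals of $\mathbf y$ minimizes the expected divergence from $P_{\mathbf y|B}$. With data processing, this gives
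\[
\sum_j\mathsf h(\mathbf y_j)-\mathsf h(\mathbf y|B)\le\E\,\mathrm{KL}(P_{\mathbf y|B}\|\pi^{\otimes D})\le-\tfrac12\E\log\det(BB^T/D)\le CD .
\]
Moreover $\mathsf h(\mathbf y_j)\to\mathsf h(\mathsf y)\ge\frac12\log\gamma+\mathsf h(\mathsf x)$. Apply this to the first $D$ coordinates of $x$, and to each row of the matrix $X_1$ of the first $D$ samples. With $\gamma_0=\gamma$, we obtain
\begin{equation}\label{eq:P2}
I(x;y|M)\ge\tfrac D2\log\gamma-Cd,\qquad I(X_1;Y_1)\ge\tfrac{dD}2\log\gamma-Cd^2 .
\end{equation}

\paragraph{Part (a).} Outside an exponentially unlikely event, $M\Xi/\sqrt D$ has rank at most $D$ and operator norm at most $C\sqrt d$. Such matrices have an $\epsilon\sqrt d$-net in operator norm of size $(C/\epsilon)^{D(d-D)+Dn}$. Indeed, the Grassmannian has an $\epsilon$-net of size $(C/\epsilon)^{D(d-D)}$ \citep{Szarek}, and a volume bound covers the $D\times n$ coefficients. Take $\epsilon=\gamma^{-1/2}$ and condition on the nearest net point, to get
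\[
I(X;Y_1,Y_2)\le\tfrac12D(n+d-D)\log\gamma+Cd^2 .
\]
By \eqref{eq:sandwich} with $n_1=D$, and by \eqref{eq:P2},
\[
I(x;y|X)\le\frac{I(X;Y_1,Y_2)-I(X_1;Y_1)}{n-D}\le\tfrac D2\log\gamma+Cd\le I(x;y|M)+C'd .
\]

\paragraph{Part (b).} Reveal $\Xi$, $M\Xi$ and $\xi$. The coordinates of $M\xi/\sqrt D$ are then independent Gaussians, and their law converges to that of \eqref{eq:scalar} with $q=\psi_n/\psi_D<1$. By \eqref{eq:brown} and regularity,
\[
\liminf\frac1dI(x;y|X)\ge\iota(q,\gamma)\ge\iota(0,\gamma)+\tfrac12\log(1-q)\ge\tfrac12\log\gamma-C .
\]
Subtract \eqref{eq:P1}.

\paragraph{Part (c).} In the rotated model, reveal $M$ and $\Xi$. The rotation is then known on the span of the unrotated samples, and is Haar distributed on its complement. Apply the chain rule to $(Py,P^\perp y)$ and condition the second term on $\xi$. This gives
\[
I(x;y|X)\ge I_\parallel+I_\perp .
\]
Here $I_\parallel=I(x;Py|M,X)$, computed in the unrotated model. The term $I_\perp$ is the mean information for an input uniform on the sphere of radius $\sqrt{dR_0}$ in $\R^k$.

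Since $\sigma$ is not linear, $w_1>0$. By \eqref{eq:rlow} and Lemma~\ref{lem:span}, $R_0$ is bounded below by a positive constant with high probability. Integrating the middle expression in \eqref{eq:sphere} by I-MMSE yields
\[
I_\perp\ge\E\Big[\frac{k-1}2\log\Big(1+\frac{\gamma dR_0}{k+2}\Big)\Big]\ge\frac{d-n}2\log\gamma-Cd .
\]

We turn to $I_\parallel$. Given a typical $M$, the samples are independent $C$-sub-Gaussian vectors whose mean has bounded norm. So $\|X\|\le C_0\sqrt d$ with high probability. Extend the samples to an infinite sequence, and put
\[
o_j=\frac{\sqrt\gamma\,\langle x_j,x\rangle}{C_0\sqrt d}+z'_j,\qquad f(N)=I\big(x;o_1,\dots,o_N\,\big|\,M,(x_j)_{j\ge1}\big),
\]
with fresh standard Gaussian noise. On the event above, $o_1,\dots,o_n$ can be simulated from $Py$. Thus $I_\parallel\ge f(n)-o(d)$. By exchangeability the increments of $f$ decrease, so $f(n)\ge\frac ndf(N)$ for $n\le N\le d$.

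Take $N=\lfloor(1-\eta)d\rfloor$, with $0<\eta<1-\psi_n$. Use \eqref{eq:rlow} and Lemma~\ref{lem:span}(ii) for $N$ samples, with $\lambda=\lambda(\eta)$ small. They show that the left singular vectors of $[x_1,\dots,x_N]$ with singular value at least $\sqrt{\lambda d}$ span a subspace $U$ whose codimension $j$ satisfies $\E j\le2\eta d$.

Let $y'=\sqrt{\gamma'}x+z$, with $\gamma'=\lambda\gamma/C_0^2$. We may assume $1\le\gamma'\le\gamma$. The projection of $y'$ on $U$ can be simulated from $o_1,\dots,o_N$. The projection on $U^\perp$ carries information at most
\[
\E\Big[\frac j2\log\Big(1+\frac{\gamma'd\tr\Gamma}j\Big)\Big]\le\eta d\log\gamma+Cd .
\]
Subadditivity and \eqref{eq:P2} at $\gamma'$ now give $f(N)\ge(D/2-\eta d)\log\gamma-C_\eta d$. Combining these bounds with \eqref{eq:P1},
\[
\liminf_d\cK^{\rm eq}(t)\ge\tfrac12\big(\psi_n\psi_D+1-\psi_n-\psi_D-2\eta\big)\log\gamma-C_\eta .
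\]
Divide by $\log(1/t)$, and let $t\to0$ and then $\eta\to0$. \qed

\section{Other proofs}
\subsection{Proof of Proposition~\ref{prop:break}}
For (a), let $u=M\xi/\sqrt D$. As in \eqref{eq:mehler}, up to negligible errors $x=\nu_1u+x'$ and $\Gamma=\Gamma_1+\Gamma'$. Here $\Gamma_1$ and $\Gamma'$ are the normalized second moments of the two parts. They satisfy
\[
\operatorname{rank}\Gamma_1\le D,\qquad \tr\Gamma'=w_1,\qquad \E\|\Gamma'\|_F^2\le1/d+3/D^2 .
\]
Hence $\tr(P\Gamma')\le\sqrt n\|\Gamma'\|_F\to0$, and $\E\|Pz\|^2\le n=o(d)$. By Lemma~\ref{lem:span},
\[
\frac1d\E\|Py/\sqrt\gamma-\nu_1u\|^2=\E\tr(P^\perp\Gamma_1)+o(1)=\E r-w_1+o(1).
\]
Equation~\eqref{eq:r} gives $r\le Dr/n+\sum_{j>D}c_j\le1/\alpha+w_1+o(1)$. The Lipschitz bound on $\sigma$ finishes the proof.

For (b), the optimum is the Bayes error when a common Haar matrix $O\in O(b)$ acts on all patches. This group has a $\delta$-net in operator norm of size $(C/\delta)^{b^2}$. So $\zeta=(\Xi,O)$ is cheap. Given $\zeta$, the rotation can be undone, and Appendix~\ref{app:opt} applies unchanged. \qed

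\subsection{Proof of Proposition~\ref{prop:deep}}
Reveal the hidden vectors $v_1,\dots,v_n,v$ and the products $Wv_1,\dots,Wv_n$. Let $R_0$ be the squared distance from $v$ to the span of the $v_j$, divided by $D'$. The coordinates of $Wv/\sqrt{D'}$ are then independent Gaussians of variance $R_0$. Given the hidden vectors, their means are i.i.d.\ $\cN(0,\|v\|^2/D'-R_0)$. In probability, $\|v\|^2/D'\to1$ by Gaussian concentration, and $R_0-r\to0$ by Lemma~\ref{lem:span}. Continuity of the scalar MMSE gives the claim. \qed

\end{document}
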